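# High Rank Path Development with Matrices That Do Not Grow with the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The high rank path characteristic function (HRPCF) of Tao, Ni and Liu develops an $\mathbb R^d$-valued time series into $U(n)$, takes conditional expectations along the filtration, and develops the resulting martingale into $U(m)$. It determines the process when all sizes $(n,m)$ are used together, but an implementation fixes one pair. We ask whether this pair must grow with the number $T$ of time steps, as the size of the ordinary path characteristic function must. We show that the inner size need not grow: $n=2$ suffices for every integrable scalar process, and in dimension $d$ the least sufficient $n$ lies between $\sqrt{d+1}$ and $\lceil\sqrt{2d}\rceil+1$. For laws with continuous densities, neither size need grow. Without any assumption on the law, we prove a Cramér–Wold theorem: the distributions of the high rank developments of one size, depending only on $d$, determine the process at every horizon. Consequently, a Gaussian kernel on these developments metrises extended weak convergence without compactness or moment assumptions.

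## 1 Introduction

Two stochastic processes can have nearly the same law and still release information in very different ways. Aldous' *extended weak convergence* [1] detects this by comparing prediction processes, which record the conditional law of the whole path at each time. Tao, Ni and Liu [14] made this topology computable through the *high rank path development*. An inner development turns the prediction process into an $n\times n$ matrix martingale, and an outer development turns that martingale into an element of $U(m)$. The mean of this element is the HRPCF. Their separation theorem provides sizes that depend on the two processes being compared, and their metric for extended weak convergence is a series over all sizes, valid for a common compact support [14, Theorems A.8 and 3.5].

This paper asks: **must longer time series be developed in larger matrices?** For the ordinary path characteristic function (PCF) the answer is yes, because the Amitsur–Levitzki identity forces $n>T/2$ (Example A.1). The high rank development behaves differently. The following sizes determine a naturally filtered process, where $k$ is any integer with $\binom k2\ge d$.

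| Statistic | Class of processes | Inner size $n$ | Outer size $m$ | Theorem |
|---|---|---|---|---|
| HRPCF | integrable | $k$ | $T$ | 3.1 |
| HRPCF | continuous density | $82d$ | $1$ | 3.3 |
| Law of the high rank development | all | $3k+3$ | $4k^2+12$ | 3.4 |

In the first and third rows, the order $\sqrt d$ of the inner size is optimal (Proposition 3.2).

Both of these rows rest on conditioning. Small matrices can compute a discounted sum $\sum_s z^s(X_s-X_{s-1})$. For small $z$, the revision of its forecast at time $t$ is approximately $z^t$ times the innovation at time $t$, and in discrete time the innovations generate the filtration. Moreover, the ratio of the revisions for the discount factors $qz$ and $z$ tends to $q^t$. The prediction process therefore carries a clock whose ticks $q,q^2,\dots,q^T$ can be made rationally independent. With this clock, one real frequency can assign arbitrary weights to all $T$ steps.

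**Related work.** Expected unitary developments were introduced as characteristic functions by Chevyrev and Lyons [6], and as discriminators by Lou, Li and Ni [10]. Li, Lyu, Ni and Tao [9] showed that sparse tridiagonal developments suffice, with a size that grows with the signature level to be recovered. Our Lemma A.4 uses a chain of states in the same spirit. Higher rank signatures [5] and their kernel versions [12] describe adapted topologies by infinite-dimensional features. We know of no earlier characteristicity theorem for developments whose sizes are independent of the horizon. The tools we use are classical: innovations [8], the elimination of fast variables [15], Kronecker's theorem and the Cramér–Wold device [7]. The passage from uniqueness to convergence follows the compactness method of [3, 4, 11].

## 2 Preliminaries

### 2.1 Filtered Processes and Innovations

Fix $d,T\ge1$. Let $\mathcal X\cong(\mathbb R^d)^T$ be the space of continuous paths on $[0,T]$ that start at $0$ and are linear between consecutive integers. A *filtered process* $\mathbb X$ consists of a probability space, a filtration $(\mathcal F_t)_{t=0}^T$ with $\mathcal F_0$ trivial, and an adapted process $X$ with $X_0=0$. A random initial value is accommodated by inserting one more step. We write $\xi_t=X_t-X_{t-1}$, and we denote by $\mathrm{FP}$ the class of filtered processes carrying their natural filtration.

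The prediction process is $\hat X_t=\mathbb P(X\in\cdot\mid\mathcal F_t)$. Two filtered processes are *synonymous* if their prediction processes have the same law on $\mathcal P(\mathcal X)^{T+1}$. Extended weak convergence, written $\mathbb X^j\xrightarrow{EW}\mathbb X$, is weak convergence of these laws. Two members of $\mathrm{FP}$ are synonymous exactly when they have the same law.

For an integrable random vector $V$, put
$$
\Delta_0V=\mathbb E[V],\qquad \Delta_tV=\mathbb E[V\mid\mathcal F_t]-\mathbb E[V\mid\mathcal F_{t-1}]\quad(1\le t\le T).
$$
To an integrable adapted sequence $f_1,\dots,f_T$ we associate, for $1\le t\le T$,
$$
S(z)=\sum_{s=1}^Tz^sf_s,\qquad D_t(z)=z^{-t}\Delta_tS(z)=\sum_{j=0}^{T-t}z^j\Delta_tf_{t+j},\qquad \eta_t=D_t(0). \tag{1}
$$
The variables $\eta_t=f_t-\mathbb E[f_t\mid\mathcal F_{t-1}]$ are the *innovations* of $f$.

**Lemma 2.1.** *If $f$ generates the filtration, then $f_t$ is almost surely a Borel function of $\eta_1,\dots,\eta_t$.*

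This follows by induction, because $f_t-\eta_t$ is a function of $f_1,\dots,f_{t-1}$.

### 2.2 High Rank Development of a Fixed Size

An *admissible pair of size $(n,m)$* consists of $M=(A,B)$ and $\mathcal M=(\mathcal A,\mathcal B)$. Here $A\in\mathfrak u(n)$ and $\mathcal A\in\mathfrak u(m)$, while $B:\mathbb R^d\to\mathfrak u(n)$ and $\mathcal B:\mathbb C^{n\times n}\to\mathfrak u(m)$ are real-linear. With products ordered from left to right, the development and the high rank development are
$$
\mathcal U_M(X)=\prod_{t=1}^T\exp(A+B\xi_t),\qquad
\mathcal U_{M,\mathcal M}(\hat X)=\prod_{t=0}^T\exp\big(\mathcal A+\mathcal B\,\Delta_t\mathcal U_M(X)\big).
$$
Their means are the PCF $\Phi_{\mathbb X}(M)$ and the HRPCF $\Phi^2_{\mathbb X}(M,\mathcal M)$.

**Remark 2.2.** The matrices $A$ and $\mathcal A$ make explicit the time augmentation used in [14]. The factor $t=0$ starts the matrix martingale from the origin, as paths are required to do in [10]. It depends only on $\Phi_{\mathbb X}(M)$. Without it, all deterministic processes would have the same high rank development.

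**Definition 2.3.** We write $\mathbb X\sim_{n,m}\mathbb Y$ if $\mathcal U_{M,\mathcal M}(\hat X)$ and $\mathcal U_{M,\mathcal M}(\hat Y)$ have the same mean for every admissible pair of size $(n,m)$. We write $\mathbb X\approx_{n,m}\mathbb Y$ if they have the same law for each such pair.

Padding matrices with zeros shows that either relation implies the same relation at smaller sizes. The high rank development is continuous in $(M,\mathcal M)$. Hence $\mathbb X\sim_{n,m}\mathbb Y$ holds exactly when the distance HRPCFD of [14, Definition 3.4] vanishes for fully supported random maps of that size.

## 3 Characteristicity with Fixed Sizes

All proofs are given in Appendix A.

### 3.1 The Inner Size

**Theorem 3.1 (Inner size).** *Let $\binom n2\ge\min\{d,T\}$ and $m\ge T$. If $\mathbb X,\mathbb Y\in\mathrm{FP}$ are integrable and $\mathbb X\sim_{n,m}\mathbb Y$, then they are synonymous.*

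The generative experiments of [14, Appendix C.2] use $(n,m,T)=(5,13,10)$. At these values the HRPCF determines every integrable process, in every dimension. The ordinary PCF with the same $n$ fails already for $d=1$.

**Proposition 3.2 (Lower bound).** *If $n^2\le\min\{d,T-1\}$, there are bounded $\mathbb X,\mathbb Y\in\mathrm{FP}$ with different laws such that $\mathbb X\approx_{n,m}\mathbb Y$ for every $m$.*

Thus the least inner size that works for all integrable processes and all horizons lies between $\sqrt{d+1}$ and $\lceil\sqrt{2d}\rceil+1$. For scalar processes it is exactly $2$.

### 3.2 Both Sizes

For regular laws, the outer size can be fixed as well.

**Theorem 3.3 (Continuous densities).** *Let $n\ge82d$ and $m\ge1$. If the laws of $\mathbb X,\mathbb Y\in\mathrm{FP}$ have continuous Lebesgue densities on $\mathcal X$ and $\mathbb X\sim_{n,m}\mathbb Y$, then they are synonymous.*

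For arbitrary laws, we use the distribution of the high rank development in place of its mean.

**Theorem 3.4 (Cramér–Wold theorem for high rank developments).** *Suppose that*
$$
\binom k2\ge d,\qquad n\ge3k+3,\qquad m\ge4k^2+12. \tag{2}
$$
*Let $T$ be arbitrary, let $\mathbb X\in\mathrm{FP}$, and let $\mathbb Y$ be any filtered process. If $\mathbb X\approx_{n,m}\mathbb Y$, then $\mathbb X$ and $\mathbb Y$ are synonymous.*

For $d=1$ one may take $(n,m)=(9,28)$. The classical Cramér–Wold theorem describes a law on $\mathcal X$ by a family of projections with $dT$ parameters. Here the number of parameters is independent of $T$, and so is the dimension of each projection.

### 3.3 A Distance of Fixed Size for Extended Weak Convergence

The HRPCFD compares high rank developments through the linear kernel $\langle U,V\rangle_{\mathrm{HS}}$ [14, Proposition A.10]. We keep the features and change the kernel.

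**Definition 3.5.** Let $P$ be a probability measure with a positive density on the admissible pairs of size $(n,m)$. Let $\mathrm{MMD}$ be the maximum mean discrepancy on $U(m)$ with kernel $\exp(-\|U-V\|^2_{\mathrm{HS}})$. Set
$$
\mathrm{HRPCFD}_G^2(\mathbb X,\mathbb Y)=\int\mathrm{MMD}^2\Big(\mathrm{Law}\,\mathcal U_{M,\mathcal M}(\hat X),\ \mathrm{Law}\,\mathcal U_{M,\mathcal M}(\hat Y)\Big)\,P(dM,d\mathcal M).
$$

**Theorem 3.6 (Metrisation).** *Assume (2). For every $T$ and all $\mathbb X^j,\mathbb X\in\mathrm{FP}$,*
$$
\mathbb X^j\xrightarrow{EW}\mathbb X\iff\mathrm{HRPCFD}_G(\mathbb X^j,\mathbb X)\to0 .
$$

In particular, one choice of $(n,m,P)$ serves all horizons.

## 4 Conclusion and Future work

**Conclusion:** The matrix size of the ordinary PCF must grow linearly with the horizon. The inner size of the HRPCF is governed by the spatial dimension instead. High rank developments of one fixed size contain enough information to identify a process of any length and to metrise extended weak convergence.

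**Limitation and Future work:** We have not decided whether the mean alone, with both sizes independent of $T$, separates all laws. Theorem 3.3 proves this only for continuous densities. Our bounds on the inner size differ asymptotically by a factor $\sqrt2$, and the constants in Theorems 3.3 and 3.4 are not optimised. The results concern exact conditional expectations and use singular limits of the parameters, so they give no finite-sample rates.

## References

[1] D. Aldous. *Weak convergence and the general theory of processes.* Unpublished monograph, 1981.

[2] A. S. Amitsur and J. Levitzki. Minimal identities for algebras. *Proc. Amer. Math. Soc.* 1, 449–463, 1950.

[3] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck and M. Eder. All adapted topologies are equal. *Probab. Theory Related Fields* 178, 2020.

[4] D. Bartl, M. Beiglböck and G. Pammer. The Wasserstein space of stochastic processes. arXiv:2104.14245.

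[5] P. Bonnier, C. Liu and H. Oberhauser. Adapted topologies and higher rank signatures. *Ann. Appl. Probab.* 33, 2023.

[6] I. Chevyrev and T. Lyons. Characteristic functions of measures on geometric rough paths. *Ann. Probab.* 44, 2016.

[7] H. Cramér and H. Wold. Some theorems on distribution functions. *J. London Math. Soc.* 11, 1936.

[8] T. Kailath. The innovations approach to detection and estimation theory. *Proc. IEEE* 58, 1970.

[9] S. Li, Z. Lyu, H. Ni and J. Tao. Restricted path characteristic function determines the law of stochastic processes. arXiv:2404.18661.

[10] H. Lou, S. Li and H. Ni. PCF-GAN: generating sequential data via the characteristic function of measures on the path space. *NeurIPS*, 2023.

[11] G. Pammer. A note on the adapted weak topology in discrete time. arXiv:2205.00989.

[12] C. Salvi, M. Lemercier, C. Liu, B. Horvath, T. Damoulas and T. Lyons. Higher order kernel mean embeddings to capture filtrations of stochastic processes. *NeurIPS*, 2021.

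[13] B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf and G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *J. Mach. Learn. Res.* 11, 2010.

[14] J. Tao, H. Ni and C. Liu. High Rank Path Development: an approach of learning the filtration of stochastic processes. arXiv:2405.14913, May 2024.

[15] A. N. Tikhonov. Systems of differential equations containing small parameters in the derivatives. *Mat. Sbornik* 31, 1952.

## A Examples and Proofs

### A.1 Examples Related to Matrix Sizes

**Example A.1 (The ordinary PCF).** The Amitsur–Levitzki theorem [2] states that
$$
\sum_{\sigma\in S_{2n}}\operatorname{sgn}(\sigma)\,g_{\sigma(1)}\cdots g_{\sigma(2n)}=0
$$
for all $n\times n$ matrices $g_j$. Let $T\ge2n$ and choose distinct $v_1,\dots,v_{2n}\in\mathbb R^d$. Let the first $2n$ increments of $X$ be a uniform even permutation of these vectors, and those of $Y$ a uniform odd permutation. Set the later increments to zero. Taking $g_j=\exp(A+Bv_j)$ gives $\Phi_{\mathbb X}=\Phi_{\mathbb Y}$ at size $n$, although the laws have disjoint supports.

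**Example A.2 (Proof of Proposition 3.2).** The construction is a version of the handedness ambiguity familiar from tomography with unknown orientations. Put $N=n^2$. Let $\xi_1,\dots,\xi_N\in\mathbb R^N\subset\mathbb R^d$ be the columns of a uniform element of $SO(N)$. Set $\xi_{N+1}=-\sum_{t\le N}\xi_t$ and set the later increments to zero. Define $Y$ in the same way from a uniform orthogonal matrix of determinant $-1$. The two laws have disjoint supports.

Given $M=(A,B)$, let $B_0$ be the traceless part of $B$. Since $\dim\mathfrak{su}(n)=N-1$, there is a unit vector $v\in\mathbb R^N$ with $B_0v=0$. Let $R$ be the reflection in $v^\perp$. Then $RX$ has the law of $Y$ and generates the same filtration as $X$. We have $B_0R=B_0$, and the scalar part of $B$ contributes nothing because $X_T=0$. Hence $\mathcal U_M(RX)=\mathcal U_M(X)$, and the high rank developments of $RX$ and $X$ coincide for every $\mathcal M$. ∎

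### A.2 Three Lemmas

Given $\mathbb X$ and $\mathbb Y$, we call a random variable constructed from a filtered process *shared* if it has the same law for both. Borel functions of a shared variable are shared, and so are limits in probability of shared variables. We call $M=(A,B)$ *real* if $A$ is an arbitrary real matrix and $B$ takes real skew-symmetric values.

**Lemma A.3 (Complexification).** *Let $p$ be a complex polynomial in the entries of an $m\times m$ matrix. Suppose that $\mathbb E\,p(\mathcal U_{M,\mathcal M})$ agrees for $\mathbb X$ and $\mathbb Y$ at all admissible pairs of size $(n,m)$. Then it agrees for all complex matrices $A,\mathcal A$, all complex-linear $\mathcal B$, and all linear $B:\mathbb R^d\to\mathfrak u(n)$.*

*Proof.* The Lie product formula gives $\|\exp(A+Bx)\|\le e^{\|A\|}$ for every $x$. Thus $\mathcal U_M$ and its conditional expectations are entire in $A$ and bounded by $e^{T\|A\|}$.

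First fix an admissible $M$. The two expectations are entire in $(\mathcal A,\mathcal B)\in\mathbb C^{m\times m}\times\mathcal L_{\mathbb R}(\mathbb C^{n\times n},\mathbb C^{m\times m})$. This space is the complexification of the space of admissible $\mathcal M$, so they agree on all of it. Next fix $\mathcal A$, $B$ and a complex-linear $\mathcal B$. The expectations are then entire in $A$ and agree on $\mathfrak u(n)$, hence everywhere. ∎

**Lemma A.4.** *Let $M$ be real of size $n$. If $\mathbb X\sim_{n,1}\mathbb Y$, then $\mathcal U_M$ is shared. If $\mathbb X\sim_{n,T}\mathbb Y$, then $(\Delta_t\mathcal U_M)_{t=0}^T$ is shared.*

*Proof.* Interpolate $Z_{-1}=0$ and $Z_t=\mathbb E[\mathcal U_M\mid\mathcal F_t]$ linearly. This path is real and bounded. Let $\mathcal A$ have diagonal $(a_1,\dots,a_m)$, ones on the superdiagonal and zeros elsewhere. Let $\mathcal B=\operatorname{diag}(\theta_1,\dots,\theta_m)$ for complex-linear forms $\theta_j$. By variation of constants, the $(1,m)$ entry of the HRPCF is
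$$
\int_{-1=s_0<s_1<\dots<s_m=T}e^{\sum_ja_j(s_j-s_{j-1})}\ \mathbb E\,e^{\sum_j\theta_j(Z_{s_j}-Z_{s_{j-1}})}\,ds_1\cdots ds_{m-1}.
$$
The expectation in the integrand is continuous in $s$. By Lemma A.3 and uniqueness of Laplace transforms, it agrees for the two processes. For $m=1$, it determines the law of $Z_T=\mathcal U_M$. For $m=T$ and $s_j=j$ $(j\ge1)$, it determines the law of $(Z_1,\dots,Z_T)$, and hence also $Z_0=\mathbb EZ_1$. ∎

The next lemma is the linear case of Tikhonov's theorem [15]. We include a proof because we need a uniform bound.

**Lemma A.5 (Fast variables).** *Suppose $K+K^*\ge2\gamma I$ with $\gamma>0$, and put $R=L_0+L_1K^{-1}L_2$. As $\lambda\to\infty$,*
$$
\exp\begin{pmatrix}L_0&\lambda L_1\\L_2&-\lambda K\end{pmatrix}\longrightarrow\begin{pmatrix}e^R&e^RL_1K^{-1}\\0&0\end{pmatrix}.
$$
*The left side is bounded in terms of $\gamma$ and the norms of the $L_i$ only. In particular, the upper left block of a finite product of such exponentials tends to the product of the corresponding matrices $e^R$.*

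*Proof.* Consider the row-vector system $u'=uL_0+vL_2$, $v'=\lambda(uL_1-vK)$. With $w=v-uL_1K^{-1}$, it becomes
$$
u'=uR+wL_2,\qquad w'=-\lambda wK-(uR+wL_2)L_1K^{-1}.
$$
We have $\|e^{-sK}\|\le e^{-\gamma s}$ and $\|K^{-1}\|\le1/\gamma$. The system is therefore a bounded perturbation of a contraction semigroup, and Gronwall's inequality gives the stated bound on $[0,1]$. Variation of constants then gives $|w(s)|\le e^{-\gamma\lambda s}|w(0)|+O(1/\lambda)$. Hence $w(1)\to0$ and $u(1)\to u(0)e^R$. ∎

### A.3 Proof of Theorem 3.1

Put $r=\binom n2$ and use the notation (1) with $f_t=\xi_t$.

*Step 1: Linearisation.* Take $A=\operatorname{diag}(a_1,\dots,a_n)$ real. Take $B$ real skew-symmetric, with arbitrary linear forms $\ell_{jk}$, $j<k$, as its upper entries. By Duhamel's formula, as $\varepsilon\to0$,
$$
\varepsilon^{-1}\,\mathcal U_{(A,\varepsilon B)}(X)_{jk}\longrightarrow\int_0^Te^{a_ju+a_k(T-u)}\,\ell_{jk}(dX_u)=c_{jk}\,\ell_{jk}\big(S(z_{jk})\big),
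$$
where $z_{jk}=e^{a_j-a_k}$ and $c_{jk}>0$ is deterministic. The left side is dominated by $e^{T\|A\|}\|B\|\sum_t|\xi_t|$, so the convergence holds in $L^1$.

By Lemma A.4, the means $\mathbb ES(z)$ agree for the two processes at every $z>0$. The array $(\ell_{jk}(D_t(z_{jk})))_{j<k,\,1\le t\le T}$ is also shared. Keep $z_{12}=z$ fixed and let $a_{j+1}-a_j\to\infty$ for all $j\ge2$. All the other $z_{jk}$ then tend to zero. Consequently, for all linear forms $\ell_1,\dots,\ell_r$ and all $z>0$, the sequence
$$
V_t(z)=\big(\ell_1(D_t(z)),\ \ell_2(\eta_t),\dots,\ell_r(\eta_t)\big),\qquad 1\le t\le T, \tag{3}
$$
is shared.

*Step 2: The innovations.* Any $T$ linear forms $\vartheta_1,\dots,\vartheta_T$ on $\mathbb R^d$ span a space of dimension at most $r$. Letting $z\to0$ in (3) therefore shows that $\sum_t\vartheta_t(\eta_t)$ is shared. By the Cramér–Wold theorem, $\eta$ is shared.

Using Lemma 2.1, we realise $X$ and $Y$ on one probability space as functions of the same innovation sequence $\eta$. Up to null sets, both natural filtrations equal the filtration of $\eta$.

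*Step 3: The first discrepancy.* Suppose that the random polynomials $D^X_t$ and $D^Y_t$ differ with positive probability, and take the least such $t$. Since $D_T=\eta_T$, we have $t\le T-1$. Let $\delta z^j$ be the lowest term of $D_t^X-D_t^Y$ that is not almost surely zero. Choose $\ell_1$ such that $\ell_1(\delta)$ is not almost surely zero.

Take any $\ell_2,\dots,\ell_r$ and any $c_1,\dots,c_t\in\mathbb R^r$, and put $\vartheta_u=\sum_ic_{u,i}\ell_i$. The vectors $V_u^X(z)$ and $V_u^Y(z)$ coincide for $u<t$. For $u=t$, they differ only in the first coordinate. By (3) and dominated convergence,
$$
0=z^{-j}\,\mathbb E\Big[e^{\mathrm i\sum_{u\le t}\langle c_u,V^X_u(z)\rangle}-e^{\mathrm i\sum_{u\le t}\langle c_u,V^Y_u(z)\rangle}\Big]
\xrightarrow[z\to0]{}\mathrm i\,c_{t,1}\,\mathbb E\Big[\ell_1(\delta)\,e^{\mathrm i\sum_{u\le t}\vartheta_u(\eta_u)}\Big].
$$
The last expectation vanishes when $c_{t,1}\ne0$, and by continuity also when $c_{t,1}=0$.

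Every tuple $(\vartheta_1,\dots,\vartheta_t)$ arises in this way, because together with $\ell_1$ it spans a space of dimension at most $\min\{d,t+1\}\le r$. Since $\ell_1(\delta)$ is an integrable function of $\eta_1,\dots,\eta_t$, Fourier uniqueness gives $\ell_1(\delta)=0$ almost surely. This is a contradiction.

Thus $\Delta_t\xi_s^X=\Delta_t\xi_s^Y$ for $1\le t\le s$. Step 1 gives the same equality for $t=0$. Summing over $t$ yields $X=Y$ almost surely. ∎

### A.4 Proof of Theorem 3.3

We construct shared statistics that isolate any given rational path.

*Step 1: Real systems.* A *real system* is a row vector solving $dw_s=w_s(A\,ds+B\,dx_s)$, where $(A,B)$ is real and $w_0$ is deterministic. By Lemma A.4, its terminal value is shared whenever its size is at most $n$. Direct sums and tensor products of real systems are real systems. Adjoining the time integral of a linear form in $w$ increases the size by one.

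Let $x$ be one coordinate of the path, with increments $\xi_t$, and let $\beta>0$. The vector $(1,\cos\beta x_s,\sin\beta x_s)$ is a real system of size $3$. Define
$$
dv^\lambda_s=\lambda(1-v^\lambda_s)\,ds+\mathrm i\lambda v^\lambda_s\,dx_s,\qquad v_0^\lambda=0 .
$$
In real coordinates, $(1,v^\lambda,v^{2\lambda})$ is a real system of size $5$. Hence a real system of size $3\cdot5^2+1=76$ computes
$$
W^\lambda(x)=1-\cos\beta x_T+\lambda\int_0^T(1-\cos\beta x_s)\,|v_s^\lambda-v_s^{2\lambda}|^2\,ds .
$$

*Step 2: Detecting corners.* Put $\varphi_t=(1-\mathrm i\xi_t)^{-1}$. For $0\le u\le1$,
$$
v^\lambda_{t+u}=\varphi_{t+1}+(v_t^\lambda-\varphi_{t+1})\,e^{-\lambda(1-\mathrm i\xi_{t+1})u}.
$$
In particular, $v_t^\lambda\to\varphi_t$ for $t\ge1$. Substituting $u=r/\lambda$ on each step and using dominated convergence, we find that $W^\lambda$ tends pointwise to
$$
W(x)=1-\cos\beta x_T+\sum_{t=1}^{T-1}c(\xi_{t+1})\,|\varphi_{t+1}-\varphi_t|^2\,(1-\cos\beta x_t),
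$$
where
$$
c(\xi)=\int_0^\infty\big|e^{-(1-\mathrm i\xi)r}-e^{-2(1-\mathrm i\xi)r}\big|^2dr=\frac34-\frac6{9+\xi^2}>0 .
$$
There is no term for $t=0$, because $x_0=0$. Thus $W(x)=0$ exactly when the endpoint and all corner values of $x$ lie in $(2\pi/\beta)\mathbb Z$. The set of such paths is countable.

We also use the pointwise limits
$$
L(x)=\int_0^Te^{as}x_s\,ds=\lim_{\varepsilon\to0}\frac1\varepsilon\int_0^Te^{as}\sin(\varepsilon x_s)\,ds,
$$
$$
Q(x)=\int_0^Tx_s^2\,ds=\lim_{\varepsilon\to0}\frac2{\varepsilon^2}\Big(T-\int_0^T\cos(\varepsilon x_s)\,ds\Big).
$$
Each approximation uses a real system of size $3$. Let $\Psi$ list $(W,L,Q)$ for all $d$ coordinates. The total size is $82d$, so $\Psi$ is shared.

*Step 3: Localisation.* Let $x^*\in\mathcal X$ have rational values at integer times. Choose $\beta$ such that $W$ vanishes on every coordinate of $x^*$. For two distinct scalar paths, the difference of their values of $L$ is a nonzero entire function of $a$. We can therefore choose $a\in\mathbb R$ such that $L$ is injective on the countable set $\{W=0\}$. Then $\Psi^{-1}(\Psi(x^*))=\{x^*\}$.

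The map $\Psi$ is continuous, and it is proper because of $Q$. The preimages of small open balls about $\Psi(x^*)$ are therefore open neighbourhoods shrinking to $x^*$. The two densities have equal integrals over these sets, so they agree at $x^*$. Such points are dense, and the theorem follows. ∎

### A.5 Proof of Theorem 3.4

Fix an injective linear map $H:\mathbb R^d\to\mathfrak{so}(k)$ and put $\phi(x)=(I-H(x))^{-1}$. The map $\phi$ is bounded, continuous and injective, and $2\phi(x)-I$ is orthogonal. We use the notation (1) with $f_t=\phi(\xi_t)$. By a *scalar probe* we mean a variable $w^\top S(z)v$ with $w,v\in\mathbb R^k$ and $z>0$.

*Step 1: The inner development.* Let $V$ consist of $S(z_0)$, for some $z_0>0$, and three scalar probes. We claim that
$$
\prod_{t=1}^T\exp G(\Delta_tV)\quad\text{is shared} \tag{4}
$$
for every affine map $G$ with values in the complex matrices of size at most $2k^2+6$.

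Put $p=k+3$. Choose $a\in\mathbb R^p$ and a matrix $W\in\mathbb R^{p\times k}$ with rows $w_j^\top$. Apply Lemma A.5 with
$$
L_0=\begin{pmatrix}\operatorname{diag}(a)&0\\0&0_k\end{pmatrix},\quad L_1=\begin{pmatrix}W\\0_k\end{pmatrix},\quad L_2=\begin{pmatrix}0&I_k\end{pmatrix},\quad K=I-H(\xi_t).
$$
The block matrix of that lemma has the form $A+B\xi_t$ for a real $M_\lambda=(A,B)$ of size $3k+3$. The upper left block of $\mathcal U_{M_\lambda}$ converges boundedly to
$$
\prod_{t=1}^T\exp\begin{pmatrix}\operatorname{diag}(a)&Wf_t\\0&0\end{pmatrix}.
$$
Row $j$ of the upper right block of this product is $\big(\int_{-1}^0e^{a_ju}du\big)\,w_j^\top S(e^{a_j})$. Use $k$ rows for $S(z_0)$ and one row for each probe. Then $V$ is a bounded limit of real linear images $V^\lambda$ of $\mathcal U_{M_\lambda}$.

Apply Lemma A.3 with the outer map given by $G\oplus\bar G$, where $\bar G$ has the conjugate coefficients. Since $V^\lambda$ is real, all mixed moments of $\prod_{t=0}^T\exp G(\Delta_tV^\lambda)$ and its complex conjugate agree for the two processes. This product is bounded, so it is shared. Letting $\lambda\to\infty$, we may replace $V^\lambda$ by $V$.

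Taking $G$ scalar and real-linear shows that $V$ is shared. In particular, $\Delta_0V=\mathbb EV$ is the same for both processes. Removing the common invertible factor $t=0$ proves (4).

*Step 2: The clock.* A nonzero bilinear form vanishes only on a Lebesgue null set. By Fubini's theorem, we can therefore choose $\zeta(F)=w_0^\top Fv_0$ such that, almost surely under both processes,
$$
\zeta(\Delta_tf_s)=0\ \Longrightarrow\ \Delta_tf_s=0\qquad(1\le t\le s\le T). \tag{5}
$$
Fix a transcendental $q\in(0,1)$. Let $o_t\in\{t,\dots,T,\infty\}$ be the order of vanishing at zero of the random polynomial $P_t(z)=\zeta(\Delta_tS(z))$. Put $\tau_t=q^{o_t}$, with $q^\infty=0$. Comparing lowest terms gives
$$
\frac{P_t(q\rho)}{\rho^{T+1}-\mathrm iP_t(\rho)}\longrightarrow\mathrm i\tau_t\qquad(\rho\downarrow0). \tag{6}
$$
By (5), $\Delta_tS(z)=0$ for every $z$ on the event $\{\tau_t=0\}$.

For the naturally filtered process $\mathbb X$, we claim that almost surely
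$$
\tau_t\in\{0,q^t\}\qquad(1\le t\le T). \tag{7}
$$
Let $E_t\in\mathcal F_{t-1}$ be the event that $\mathbb E[2f_t-I\mid\mathcal F_{t-1}]$ has Hilbert–Schmidt norm $\sqrt k$. The matrix $2f_t-I$ always has this norm. Off $E_t$ we therefore have $\eta_t\ne0$, and (5) gives $\tau_t=q^t$. On $E_t$ the conditional variance of $f_t$ is zero. Since $f$ generates the filtration, $\mathcal F_t$ and $\mathcal F_{t-1}$ have the same trace on $E_t$, up to null sets. All the variables $\Delta_tf_s$ vanish there, so $\tau_t=0$. This proves (7).

*Step 3: The outer development.* Put $\nu=k^2+1$, and let $y\in\mathbb R^\nu$ consist of $S(z_0)$ and one arbitrary probe $w^\top S(z_1)v$. Write $y_t=\Delta_ty$. In (4), take
$$
V=\big(y,\ \zeta(S(\rho)),\ \zeta(S(q\rho))\big).
$$
For $\alpha\in\mathbb R$ and a real diagonal matrix $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_\nu)$, define the following matrices of size $\nu+2$:
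$$
L_0=\begin{pmatrix}0&0&y_t\\0&\alpha&0\\0&0&0\end{pmatrix},\quad
L_2=\begin{pmatrix}\Theta&0&0\\0&0&1\\0&0&0\end{pmatrix},\quad
L_1=P_t(q\rho)I,\quad K=\big(\rho^{T+1}-\mathrm iP_t(\rho)\big)I .
$$
The block matrix of Lemma A.5 has size $2k^2+6$. It is an affine function of $\Delta_tV$, and this function does not depend on $t$. We may therefore use it as $G$ in (4). Let first $\lambda\to\infty$ and then $\rho\to0$. By Lemma A.5 and (6),
$$
\prod_{t=1}^T\exp\begin{pmatrix}\mathrm i\tau_t\Theta&0&y_t\\0&\alpha&\mathrm i\tau_t\\0&0&0\end{pmatrix}\quad\text{is shared.} \tag{8}
$$

Entry $\nu+1$ of the last column of (8) is a nonzero deterministic multiple of $\sum_te^{\alpha t}\tau_t$. For all but finitely many $\alpha$, this sum is injective on the finite set of possible sequences $\tau$. Hence $\tau$ is shared, and (7) holds for $\mathbb Y$ too.

*Step 4: Arbitrary weights.* Put $\sigma_t=\tau_1+\dots+\tau_t$, with $\sigma_0=0$. For $j\le\nu$, entry $j$ of the last column of (8) is
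$$
\Gamma_j=\sum_{t=1}^Ty_{t,j}\,e^{\mathrm i\theta_j\sigma_{t-1}}\int_0^1e^{\mathrm i\theta_j\tau_tu}\,du .
$$
Using (7) and the fact that $y_t=0$ when $\tau_t=0$, we obtain
$$
\mathrm i\theta_j\Gamma_j=\sum_{t=1}^Tq^{-t}y_{t,j}\,\big(e^{\mathrm i\theta_jq^t}-1\big)\prod_{s<t:\ \tau_s\ne0}e^{\mathrm i\theta_jq^s}. \tag{9}
$$
The numbers $q,\dots,q^T$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the curve $\theta\mapsto(e^{\mathrm i\theta q^t})_{t\le T}$ is dense in the $T$-dimensional torus.

Given a real array $(c_{t,j})$ and $h>0$, let each $\theta_j$ run through a sequence along which
$$
e^{\mathrm i\theta_jq^t}\to e^{\mathrm ihc_{t,j}q^t}\quad\text{for every }t.
$$
Pass to this limit in (9), divide by $\mathrm ih$, let $h\to0$, and sum over $j$. This shows that $\sum_{t,j}c_{t,j}y_{t,j}$ is shared. By the Cramér–Wold theorem, $(y_1,\dots,y_T)$ is shared.

*Step 5: Recovering the law.* The probe is the sum of its common mean and its martingale increments. Thus $\big((D_t(z_0))_t,\,w^\top S(z_1)v\big)$ is shared. Letting $z_0\to0$ shows that $(\eta,\,w^\top S(z_1)v)$ is shared.

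By Lemma 2.1, $f^X_s=F_s(\eta^X)$ for some Borel maps $F_s$. It follows that
$$
w^\top S^Y(z_1)v=\sum_sz_1^s\,w^\top F_s(\eta^Y)v\quad\text{almost surely.}
$$
Let $w,v$ range over a basis and $z_1$ over $T$ distinct positive values. We get $f^Y_s=F_s(\eta^Y)$ for every $s$. Hence $(f,\eta)$ is shared. Since $\phi$ is injective, $(\xi,\eta)$ is shared as well.

*Step 6: Recovering the prediction process.* Let $\pi_t(\xi_1,\dots,\xi_{t-1};\cdot)$ be the conditional law of the $t$-th increment of $X$, and let $(\mathcal G_t)$ be the filtration of $\mathbb Y$. Step 5 gives
$$
\mathbb E[\phi(\xi_t^Y)\mid\mathcal G_{t-1}]=f^Y_t-\eta^Y_t=\int\phi(x)\,\pi_t(\xi^Y_1,\dots,\xi^Y_{t-1};dx)\quad\text{almost surely.}
$$
This holds for every injective $H$. Injective maps are dense. Using a countable dense family and continuity, we see that it holds almost surely for all linear $H:\mathbb R^d\to\mathfrak{so}(k)$ simultaneously.

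These integrals determine a probability measure $\mu$ on $\mathbb R^d$. Indeed, taking $H(x)$ to be $\langle\beta,x\rangle/s$ times the generator of a plane rotation yields, for $s>0$,
$$
\int\frac{\mu(dx)}{1-\mathrm i\langle\beta,x\rangle/s}=s\int_0^\infty e^{-su}\int e^{\mathrm iu\langle\beta,x\rangle}\mu(dx)\,du,
$$
and the Laplace and Fourier transforms are injective.

Hence $\xi^Y_t$ has conditional law $\pi_t(\xi^Y_1,\dots,\xi^Y_{t-1};\cdot)$ given $\mathcal G_{t-1}$. By the tower property, $\hat Y$ is the same function of $Y$ as $\hat X$ is of $X$. The two processes are synonymous. ∎

### A.6 Proof of Theorem 3.6

On a compact subset of Euclidean space, the Gaussian MMD metrises weak convergence [13]. For each admissible pair, $\mathcal U_{M,\mathcal M}$ is a continuous function on $\mathcal P(\mathcal X)^{T+1}$. By dominated convergence, extended weak convergence therefore implies convergence in $\mathrm{HRPCFD}_G$. This implication holds for arbitrary filtrations.

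Conversely, suppose that $\mathrm{HRPCFD}_G(\mathbb X^j,\mathbb X)\to0$. It suffices to show that every subsequence has a further subsequence converging to $\mathbb X$.

*Step 1: Convergence of the PCF.* After passing to a subsequence, the high rank developments converge in law for almost every $(M,\mathcal M)$. They are locally Lipschitz in $(A,\mathcal M)$, uniformly in $B$ and in the process. For almost every $B$, they therefore converge in law for every admissible $(A,\mathcal M)$.

Fix such a $B$. Take $\mathcal A=0$ and $\mathcal B=\mathrm i\theta(\cdot)I$, where $\theta$ is any real-linear form with real values. Lévy's continuity theorem shows that $\mathcal U_M(X^j)\to\mathcal U_M(X)$ in law. Thus $\Phi_{\mathbb X^j}(A,B)\to\Phi_{\mathbb X}(A,B)$ for every $A\in\mathfrak u(n)$. These functions are entire in $A$ and bounded by $e^{T\|A\|}$. By Montel's theorem they converge locally uniformly on $\mathbb C^{n\times n}$, so their derivatives at $A=0$ converge too.

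*Step 2: Tightness.* Let $V_s$ be the development of $X$ under $(0,B)$ up to time $s$. The map $W_s(C)=V_sCV_s^{-1}V_T$ is a unitary operator on $\mathbb C^{n\times n}$ with the Hilbert–Schmidt norm. Duhamel's formula gives $\partial_A\Phi_{\mathbb X}(0,B)=\mathbb E\int_0^TW_s\,ds$. Therefore
$$
g_{\mathbb X}(B):=\mathbb E\int_0^T\|W_s-\mathrm{Id}\|_{\mathrm{HS}}^2\,ds=2\operatorname{Re}\operatorname{Tr}\big(T\,\mathrm{Id}-\partial_A\Phi_{\mathbb X}(0,B)\big).
$$
By Step 1, $g_{\mathbb X^j}(B)\to g_{\mathbb X}(B)$ for almost every $B$.

Suppose that the skew-adjoint operator $\operatorname{ad}(B\xi_t)=[B\xi_t,\cdot\,]$ has norm at least $4$. It then has a unit eigenvector $C$ with eigenvalue $\mathrm i\omega$, where $|\omega|\ge4$. For $0\le u\le1$ we have $W_{t-1+u}C=e^{\mathrm i\omega u}W_{t-1}C$. It follows that
$$
\Big\|\int_{t-1}^tW_sC\,ds\Big\|\le\frac2{|\omega|}\le\frac12,\qquad\text{and so}\qquad\int_{t-1}^t\|W_sC-C\|^2ds\ge\frac14 .
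$$
Applying this to $\mathbb X^j$ gives, for almost every $B$,
$$
\limsup_j\ \mathbb P\Big(\max_t\|\operatorname{ad}(B\xi_t^j)\|\ge4\Big)\le4g_{\mathbb X}(B).
$$
Since $n^2-1\ge d$, the map $x\mapsto\|\operatorname{ad}(Bx)\|$ is a norm for almost every $B$. Also, $g_{\mathbb X}(B)\to0$ as $B\to0$, by dominated convergence. The laws of the $X^j$ are therefore tight.

*Step 3: Identification of the limit.* The random measure $\hat X^j_t$ has mean $\mathrm{Law}(X^j)$. By Markov's inequality and Prokhorov's theorem, the laws of the prediction processes are tight as well. Let $\boldsymbol p=(p_0,\dots,p_T)$ be a subsequential limit in law. The following properties pass to the limit:

- $p_0$ is deterministic, and $p_T=\delta_Y$ for a random path $Y$;
- $p_t$ and $p_T$ have the same marginal on the first $t$ increments;
- $\int g\,dp_t$ is a martingale in the filtration of $\boldsymbol p$, for every bounded continuous $g$.

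Thus $\boldsymbol p$ is the prediction process of a filtered process $\mathbb Y$, whose filtration need not be natural. The first paragraph of this proof and the triangle inequality give $\mathrm{HRPCFD}_G(\mathbb X,\mathbb Y)=0$. By continuity in $(M,\mathcal M)$, we have $\mathbb X\approx_{n,m}\mathbb Y$. Theorem 3.4 now shows that $\boldsymbol p$ has the law of $\hat X$, which completes the proof. ∎
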